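# Online ICA in High Dimensions and with Heavy Tails: Limit Laws for the Global Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Liu described stochastic gradient descent (SGD) for tensorial independent component analysis as passing through three phases. They proved a separate limit theorem for each phase, for bounded data in fixed dimension. We determine the limit law of the whole recovery time, allowing the dimension $d$ to grow polynomially in the inverse stepsize and the sources to have any tail index $\alpha>4$. When the noise is small, the three phases occur, and the recovery time has an explicit profile, which is Gumbel in high dimension. When the noise is large and the tails are power laws, a single observation causes the escape, and the limit law interpolates between a Weibull and an exponential law. As a consequence, the unmodified algorithm with a stable stepsize finds a component after $d^{3-c}$ samples, for some $c>0$, when $\alpha<32/5$. This threshold on $\alpha$ is sharp.

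## 1 Introduction

A stochastic gradient method started far from a minimizer often spends most of its time choosing where to go. Local convergence theory says little about this period. Independent component analysis (ICA) is a natural model in which to study it: the objective has exponentially many unstable equilibria, and all the noise comes from the data.

Li, Wang and Liu [16] studied online ICA with stepsize $\beta\to0$. They obtained an unstable Ornstein–Uhlenbeck limit near a local maximum, an ODE limit away from the equilibria, and a stable Ornstein–Uhlenbeck limit near a minimizer. Each limit holds on bounded intervals of rescaled time, for fixed $d$ and bounded sources. The escape, however, takes a rescaled time of order $\log(1/\beta)$. Their phase durations and their cutoff phenomenon therefore come from a formal matching of the three limits.

In this paper we follow the discrete algorithm from its initialization to the recovery of a component. There are three parts to the picture.

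1. For small noise, one weighted sum of the data determines both the component found and the time of finding it (Theorem 1). This proves the predictions of [16] and extends them to growing dimension and to gradients of infinite variance.
2. A minimizer is locally stable below an explicit stepsize threshold and unstable above it (Theorem 2).
3. For stable stepsizes with large noise, power-law sources are found by one large jump followed by a deterministic climb (Theorem 3).

**More related work.** Ge et al. [8] proved polynomial-time convergence with injected noise. Li and Jordan [15] treated the present algorithm for sub-Gaussian sources and a uniformly random start. They give upper bounds for stepsizes below $d^{-2}$, and they need at least $d^3$ samples, up to logarithms. For a single light-tailed non-Gaussian direction, online SGD has sample complexity $d^3$ up to logarithms [3, 18]. Mean-field limits over $O(d)$ steps appear in [19, 11, 10]. In [11, 10], larger high-order moments slow learning down. Basalyga and Rattray [2] observed, through a diffusion approximation, that a large stepsize creates a barrier around the uninformative state.

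Logarithmic exit times and random time shifts near unstable equilibria of diffusions go back to Kifer [14] and Bakhtin [1]. Exit by one large jump was analyzed by Imkeller and Pavlyukevich [13]. Heavy-tailed SGD in fixed dimension is studied in [17, 20, 4, 6]. We borrow these ideas. We also use the familiar fact that reciprocal squares linearize fourth-order tensor flows (compare [9]), and Gaussian comparison through a smoothed maximum [5].

**Our contribution.** To our knowledge, these are the first limit laws for the recovery time of online tensorial ICA. They cover polynomial scalings of $d$ and $\beta$ throughout the stable range, apart from the boundaries between regimes. They also show that heavy tails can shorten the search by a power of $d$.

## 2 Background

Let $Y_1,Y_2,\dots$ be a fixed sequence of sources and let $Y=(Y_1,\dots,Y_d)$. We observe independent copies of $\mathsf AY$, where $\mathsf A$ is an unknown orthogonal matrix.

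**Assumption 1.** The $Y_k$ are independent and symmetric, with $\mathbb EY_k^2=1$ and $\mathbb EY_k^4=\psi\ne3$. For some $\alpha>4$, $\mathbb P(|Y_k|>y)\le Cy^{-\alpha}$ for all $k$ and $y>0$.

This assumption is always in force. The bounded sources of [16] satisfy it for every $\alpha$. Results that are driven by the tails require the following in addition.

**Assumption 2.** The $Y_k$ are identically distributed, $\psi>3$, and $y^\alpha\,\mathbb P(|Y_1|>y)\to c_0\in(0,\infty)$.

Normalized Student sources with $\alpha$ degrees of freedom are an example.

Put $\gamma=|\psi-3|$, $\sigma=\operatorname{sign}(\psi-3)$ and $a=\alpha/4$. In the basis formed by the columns of $\mathsf A$, one step of the algorithm of [16] maps a unit vector $v$ to
$$v'=\frac{v+g}{D},\qquad g=\sigma\beta S^3Y,\qquad S=v^\top Y,\qquad D=\|v+g\|. \tag{2.1}$$
We set $v'=v$ if $D=0$. Let $v(n)$ be the $n$th iterate and $Y(n)$ the $n$th sample. With $F=\sum_kv_k^4$, independence gives
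$$\mathbb Eg_k=\beta v_k(3\sigma+\gamma v_k^2),\qquad \sigma\,\mathbb ES^4=3\sigma+\gamma F. \tag{2.2}$$
Expectations of one-step quantities are always conditional on the past. Fix $\delta\in(0,1/2)$. The *recovery time* is
$$N=\min\{n:\|v(n)\|_\infty^2\ge1-\delta\}.$$
As in [16], the main starting point is the unstable equilibrium $v^*=d^{-1/2}(1,\dots,1)$.

All limits are taken as $\beta\to0$, with $d=d(\beta)\ge2$. Put $\ell=\log(1/\beta)$. We write $x\lll y$ if $x\le\beta^cy$ eventually, for some fixed $c>0$. The abbreviation w.h.p. means with probability tending to one. The following scales govern the dynamics:
$$\varepsilon_G=d\sqrt\beta,\qquad \varepsilon_H=d^{8/\alpha-1}\beta^{1-4/\alpha},\qquad \varepsilon=\max(\varepsilon_G,\varepsilon_H),\qquad \rho^2=d\,\beta^{\min(1,\,2-6/\alpha)}.$$
Here $\varepsilon_G$ and $\varepsilon_H$ measure the Gaussian and heavy-tailed parts of the noise near $v^*$, and $\rho$ measures the noise near a minimizer. Note that $\varepsilon\lll1$ implies $\rho\lll1$.

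## 3 Global Approximation for Small Noise

Let $\lambda=2\gamma\beta/d$ and $m=\lceil2\ell/\lambda\rceil$. Define
$$\xi_k=2\sigma\beta\sum_{i=1}^m e^{-\lambda(i-1)}\big(Q_k^*(i)-\mathbb EQ_k^*\big),\qquad Q_k^*(i)=\sqrt d\,\big(v^{*\top}Y(i)\big)^3Y_k(i).$$
This is a sum of independent terms and does not involve the iterates. For $x\in\mathbb R^d$ with a unique largest entry, put
$$\Theta(x)=-\frac1d\sum_k\log(y+x_{\max}-x_k),\quad\text{where $y>0$ solves}\quad\sum_k\frac{y}{y+x_{\max}-x_k}=\frac1{1-\delta}. \tag{3.1}$$
The last sum increases from $1$ to $d$ as $y$ grows, so $y$ exists and is unique.

**Proposition 1.** Let $\varepsilon\lll1$ and $v(0)=v^*$. Suppose that w.h.p. $\|\xi\|_\infty\le\ell^3\varepsilon$ and the largest entry $\xi_{k_*}$ exceeds all others by at least $\ell^{-3}\varepsilon$.

(i) If $d$ is fixed and $\xi/\varepsilon$ converges in law to a vector whose largest entry is a.s. unique, then $\lambda N=\Theta(\xi)+o_P(1)$.

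(ii) If $d\ggg1$, then for some $c>0$, w.h.p.
$$\lambda N=-\frac1d\sum_{k\ne k_*}\log(\xi_{k_*}-\xi_k)+O(\beta^c).$$

In both cases $v_{k_*}^2(N)\to1-\delta$ in probability.

Identifying the law of $\xi$ gives our first main result. Put $c_1=2^{a-1}c_0/(a\gamma)$.

**Theorem 1.** Let $\varepsilon\lll1$ and $v(0)=v^*$.

(i) If $d$ is fixed, $\alpha>8$ and $(d,\psi)\ne(2,1)$, then
$$\lambda N-\log(1/\varepsilon_G)\Rightarrow\Theta(Z),$$
where $Z$ is centered Gaussian with covariance $\gamma^{-1}\operatorname{Cov}\big((v^{*\top}Y)^3Y\big)$.

(ii) If $d$ is fixed and Assumption 2 holds with $\alpha<8$, then
$$\lambda N-\log(1/\varepsilon_H)\Rightarrow\Theta(Z).$$
Here the $Z_k$ are i.i.d. mean-zero $a$-stable variables. Their Lévy measure is carried by $(0,\infty)$ and gives mass $c_1x^{-a}/d$ to $(x,\infty)$.

(iii) If $d\ggg1$ and $\varepsilon_H\lll\varepsilon_G$, then with $b_d=\log d-\frac12\log(4\pi e\log d)$,
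$$\mathbb P\left(\frac{4\gamma\beta}{d}N>\log\frac{\gamma}{30\beta d^2b_d}+\frac{x}{\log d}\right)\to\exp(-e^x).$$

(iv) If $d\ggg1$, Assumption 2 holds and $\varepsilon_G\lll\varepsilon_H$, then
$$\mathbb P\big(\lambda N>\log(1/\varepsilon_H)+x\big)\to\exp(-c_1e^{ax}).$$

**Remark.** For bounded sources, (iii) applies whenever $d\ggg1$ and $\beta d^2\lll1$. The exception in (i) is necessary: for two Rademacher sources, the iterate never leaves $v^*$. The constant in (iii) comes from $\operatorname{Var}(S^3Y_k)\to15$. This corresponds to $\Lambda_{d,\psi}^2\sim120d$ in the notation of [16]. The formula printed there is asymptotically twice as large, and we do not use it.

In high dimension we also need the time that a leading coordinate takes to climb to order one. Define
$$\Gamma_u(v)=\sum_k\big(\beta|v_k|^3/u\big)^a.$$

**Proposition 2.** Let $d\ggg1$ and $\rho\lll1$, and put $u=|v_1(0)|$. Suppose that $u^2<1-\delta$ and, for some fixed $q>\alpha$,
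$$u\sqrt d\ggg1,\qquad \frac{u^2}{\beta d}\to\infty,\qquad \frac{\Gamma_u(v(0))}{\beta u^2}\to0,\qquad\sum_{k\ne1}\Big|\frac{v_k(0)}u\Big|^q\to0.$$
Then $N\le C/(\beta u^2)$ w.h.p., and $v_1^2(N)\to1-\delta$ in probability.

## 4 Local Stability and Escape for Large Noise

We first identify the stepsizes at which a minimizer can hold the iterate. We then treat the stable stepsizes that are too large for Theorem 1.

### 4.1 Neighborhood of Local Minimizers

**Theorem 2.** (i) Let $\rho\lll1$ and $v_1^2(0)\to1-\delta$. For fixed $\nu\in(0,1)$, the first time at which $|\tan\angle(v(n),e_1)|\le\rho^\nu$ equals
$$\frac{\nu\log(1/\rho)+O_P(1)}{\gamma\beta}.$$
W.h.p. $v_1^2>1/2$ until that time.

(ii) Let $\rho\ggg1$. If $\alpha<6$, let Assumption 2 hold. Then from any starting point, w.h.p. $v_1^2(n)<1/2$ for some $n\le\lceil1/\beta\rceil$.

We therefore call a stepsize *stable* if $\rho\lll1$.

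### 4.2 Escape by a Single Observation

While all coordinates of $v$ are small, the normalization in (2.1) shrinks each of them at rate
$$\mu=\tfrac{15}2\beta^2d.$$
A typical rescaled coordinate $\sqrt d\,v_k(n)$ behaves like $O_{\mu n}$, where $dO_s=-O_s\,ds+\sqrt2\,dB_s$. An unusually large $Y_k$ moves $|v_k|$ to about $\beta|v_k|^3Y_k^4$. From there the coordinate follows $\dot y=\gamma\beta y^3-\mu y$. This equation blows up within time $s$ exactly when it starts above
$$H(s)=\left(\frac{15\beta d}{2\gamma(1-e^{-2\mu s})}\right)^{1/2}.$$
The next theorem shows that this mechanism gives the exact law. Put $M(s)=\mathbb E|O_s|^{3a}$.

**Theorem 3.** Let Assumption 2 hold and let $\rho\lll1\lll\varepsilon$. Either let $v(0)=v^*$ and $O_0=1$, or let $v(0)$ be uniform on the sphere and $O_0$ standard normal. Then
$$\sup_n\big|\mathbb P(N>n)-e^{-\Lambda(n)}\big|\to0,\qquad \Lambda(n)=c_0\,d\,(\beta d^{-3/2})^a\int_0^n\frac{M(\mu s)}{H(n-s)^a}\,ds.$$
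Moreover $\|v(N)\|_\infty^2\to1-\delta$ in probability.

There are two limiting cases. Let $G$ be standard normal. If $\beta^{2-\alpha/8}d^{\alpha/2}\to\infty$, the law is exponential, and $\Lambda(n)$ may be replaced by
$$c_0\,\mathbb E|G|^{3\alpha/4}\,(2\gamma\beta/15)^{\alpha/8}\,d^{1-\alpha/2}\,n.$$
If $\beta^{2-\alpha/8}d^{\alpha/2}\to0$, the law is Weibull, and $\Lambda(n)$ may be replaced by
$$\frac{c_0M(0)(2\gamma)^{\alpha/8}}{1+\alpha/8}\;d\,(\beta/d)^{3\alpha/8}\,n^{1+\alpha/8}.$$

## 5 Phase Analysis

**Phase I (Escape).** In the setting of Theorem 1(i),
$$N=\tfrac14\gamma^{-1}d\,\beta^{-1}\log(1/\beta)+O_P(1/\beta),$$
which is the duration predicted in [16]. For power tails with $\alpha<8$, the factor $1/4$ becomes $1/2-2/\alpha$. In Theorem 3 the escape time does not concentrate, so there is no cutoff.

**Phase II (Traverse).** In fixed dimension, $\delta$ enters Theorem 1 only through $\Theta$. Passing from one accuracy level to another thus takes $O_P(1/\beta)$ steps, which proves the cutoff. In high dimension the limit does not depend on $\delta$. The window is $d/(\beta\log d)$ in case (iii) and $d/\beta$ in case (iv).

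**Phase III (Local convergence).** By the strong Markov property, Theorem 2(i) applies from time $N$ in all the regimes above. For fixed $d$ and $\alpha\ge6$, letting $\nu\uparrow1$ gives the duration $\frac12\gamma^{-1}\beta^{-1}\log(1/\beta)$ of [16].

We can now optimize over the stepsize. Put
$$b_*=\max\Big(1,\frac{\alpha}{2\alpha-6}\Big),\qquad b_1=\max\Big(2,\frac{8-\alpha}{\alpha-4}\Big).$$
The stepsize $d^{-b}$ is stable exactly when $b>b_*$.

**Corollary 1.** Let Assumption 2 hold, $v(0)=v^*$ and $\beta=d^{-b}$. For all $b>b_*$ except at most two values, $\log N/\log d\to\phi(b)$ in probability, where
$$\phi(b)=\begin{cases}\max\Big\{\dfrac\alpha2-1+\dfrac{\alpha b}8,\ \dfrac{3\alpha(1+b)-8}{8+\alpha}\Big\},&b<b_1,\\[2mm] 1+b,&b>b_1.\end{cases}$$
The infimum of $\phi$ is less than $3$ if $\alpha<32/5$, and equals $3$ otherwise.

For Student sources with five degrees of freedom, the infimum is $73/32\approx2.28$.

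## 6 Summary and discussions

For stable stepsizes, the recovery time from $v^*$ behaves as follows.

| Regime | Mechanism | Limit law | Cutoff |
|---|---|---|---|
| $d$ fixed | linear instability | $\Theta$ of a Gaussian or stable vector | yes |
| $d\ggg1$, $\varepsilon\lll1$ | linear instability | Gumbel | yes |
| $\varepsilon\ggg1$, power tails | one large observation | Weibull to exponential | no |

We have not treated the boundary scalings $\varepsilon=\beta^{o(1)}$, $\rho=\beta^{o(1)}$ and, for small noise, $\varepsilon_G/\varepsilon_H=\beta^{o(1)}$. Nor have we treated light tails with large noise. The variable $N$ is a hitting time, and a later outlier may dislodge the iterate after the period covered by Theorem 2. Corollary 1 concerns iteration (2.1) with a constant stepsize and is not a lower bound for other estimators.

## References

[1] Y. Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. *Stochastic Process. Appl.* 118, 2008.

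[2] G. Basalyga and M. Rattray. Statistical dynamics of on-line independent component analysis. *JMLR* 4, 2003.

[3] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.

[4] J. Blanchet, A. Mijatović and W. Yang. Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340.

[5] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.

[6] D. Dudukalov, A. Logachov, V. Lotov, T. Prasolov, E. Prokopenko and A. Tarasenko. Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.

[7] R. Durrett and S. Resnick. Functional limit theorems for dependent variables. *Ann. Probab.* 6, 1978.

[8] R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

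[9] R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. arXiv:2106.06573.

[10] E. İ. Genç, S. Demir and Z. Doğan. Learnability and competition in high-dimensional multi-component ICA. arXiv:2605.08552.

[11] M. O. Gültekin, S. Demir and Z. Doğan. Learning rate should scale inversely with high-order data moments in high-dimensional online independent component analysis. arXiv:2509.15127.

[12] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[13] P. Imkeller and I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.* 116, 2006.

[14] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.* 40, 1981.

[15] C. J. Li and M. I. Jordan. Stochastic approximation for online tensorial independent component analysis. arXiv:2012.14415.

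[16] C. J. Li, Z. Wang and H. Liu. Online ICA: understanding global dynamics of nonconvex optimization via diffusion processes. *NIPS*, 2016; arXiv:1808.09642.

[17] T. H. Nguyen, U. Şimşekli, M. Gürbüzbalaban and G. Richard. First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise. arXiv:1906.09069.

[18] F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

[19] C. Wang and Y. M. Lu. The scaling limit of high-dimensional online independent component analysis. arXiv:1710.05384.

[20] X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. arXiv:2102.04297.

## A Detailed Proofs in Section 3

Throughout the appendices we use
$$S_k=S-v_kY_k,\qquad J_k=\beta|v_k|^3Y_k^4,\qquad \Delta=v'-v,\qquad t=\beta\sqrt d,\qquad\omega(x)=\min(x^2,|x|).$$
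The variable $S_k$ is independent of $Y_k$, and
$$|g_k|\le4J_k+4\beta|S_k|^3|Y_k|. \tag{A.1}$$
By Rosenthal's inequality, the moments of $S$ and $S_k$ of any order below $\alpha$ are bounded uniformly in $v$ and $d$.

Put $V^2=d^{-1}\sum_kY_k^2\mathbf 1\{Y_k^2\le d\}$. This is a sum of independent $[0,1]$-valued variables with total mean at most one, so all moments of $V$ are bounded.

### A.1 One-step estimates

In this subsection $d\ggg1$ and $\rho\lll1$. Let $u\le1$ satisfy $u^2\ge\beta d$ and $u\sqrt d\ggg1$, and put
$$\kappa=\beta u^2,\qquad \bar u=u\beta^{-\eta}.$$
The small constant $\eta>0$ depends only on $\alpha$ and on the exponents in $d\ggg1$ and $\rho\lll1$. Call $v$ *admissible* if $\|v\|_\infty\le\bar u$ and $\Gamma_u(v)\le\ell\kappa$. Jensen's inequality gives, for every unit vector,
$$\Gamma_u(v)\ge(\beta/u)^ad^{1-3a/2}. \tag{A.2}$$

It is convenient to *skip* a step, setting $v'=v$, when $\|Y\|^2<d/2$ or $\sigma\beta S^4<-1/4$. Lemmas 1, 2 and 5 refer to this modified chain and are proved in Appendix C. By the first assertion of Lemma 1, w.h.p. no step is skipped on the time intervals where we use them.

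**Lemma 1.** Uniformly over admissible $v$, a step is skipped with probability $o(\kappa)$. If $\sigma=1$, this probability is at most $e^{-cd}$. Moreover, uniformly in $k$,
$$\mathbb E\Delta_k=v_k\big(\gamma\beta(v_k^2-F)-\mu\big)+o(\kappa)\big(|v_k|+d^{-1/2}\big), \tag{A.3}$$
$$\mathbb E\min(\Delta_k^2,\bar u|\Delta_k|)\le C\kappa/d+o(\kappa)v_k^2. \tag{A.4}$$

**Lemma 2.** Fix $0<\theta_0\le\theta\le1$. Let $v$ be admissible and let $I$ be a set of indices with $|v_k|\le\theta u$. Put $w_k=\min(|v_k'|,\theta u)$ if $J_k\le\theta_0u$, and $w_k=\theta_0u$ otherwise. Then
$$\mathbb E\sum_{k\in I}w_k^q\le\big(1+q(2\gamma\theta^2\kappa-\mu)\big)\sum_{k\in I}|v_k|^q+C\kappa d^{1-q/2}+\mathcal E_q.$$
Here $\mathcal E_q=0$ if $3a\le q\le\alpha-1$, and $\mathcal E_q=(C\theta_0^{q-a}+o(1))u^q\Gamma_u(v)$ if $q>\alpha$. The constant $C$ does not depend on $\theta_0$.

**Lemma 3.** Let $X_i$ be adapted, with $\sum_i\mathbb E\,\omega(X_i)$ bounded by a deterministic $o(1)$. Then $\sum_iX_i^2$ and $\max_n|\sum_{i\le n}(X_i-\mathbb EX_i)|$ tend to zero in probability.

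*Proof.* Split each $X_i$ at $|X_i|=1$. Apply Doob's $L^2$ inequality to the small parts and the $L^1$ bound to the large parts. W.h.p. no large part occurs, so Markov's inequality handles $\sum X_i^2$. ∎

Apply Lemma 3 to $\Delta_k/v_k$, using Lemma 1. For fixed $c,K>0$, uniformly for $n\le K/\kappa$ and until the first time that $v$ is inadmissible or $|v_k|<cu$, we get
$$\log\frac{|v_k(n)|}{|v_k(0)|}=\sum_{i<n}\big[\gamma\beta(v_k^2(i)-F(i))-\mu\big]+o_P(1). \tag{A.5}$$

### A.2 Proof of Proposition 2

Increase $q$ so that $d^{1-q/2}=o(u^q)$. Put $\Psi_r=\sum_{k\ne1}\min(|v_k|,u/4)^r$. Stop the chain as soon as one of the following holds:

- $|v_1|\ge\min(u\beta^{-\eta/2},\sqrt{1-\delta})$;
- $|v_1|\le u/2$ or $n\ge K/\kappa$;
- $\Psi_q\ge(u/4)^q$ or $(\beta/u)^a\Psi_{3a}\ge\kappa$.

Before the stop, coordinate 1 contributes at most $\kappa^a\beta^{-3a\eta}=o(\kappa)$ to $\Gamma_u$. The state is therefore admissible.

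Use Lemma 2 with $\theta_0=\theta=1/4$ and exponent $3a$. With (A.2) and Gronwall's inequality, it shows that the stopped process $(\beta/u)^a\Psi_{3a}$ has mean $o(\kappa)$ at all times. Hence the sum of $\Gamma_u(v(n))$ before the stop has mean $o(1)$. Lemma 2 with exponent $q$ then shows that $\Psi_q$ has mean $o(u^q)$ at the stop. So the third alternative has probability $o(1)$.

Before the stop,
$$v_1^2-F=\sum_{k\ne1}v_k^2(v_1^2-v_k^2)\ge\tfrac34\delta v_1^2,$$
and $\mu=o(\kappa)$. Let $B_n$ be the sum in (A.5) for $k=1$. W.h.p.
$$c\kappa e^{2B_n}\le B_{n+1}-B_n\le\gamma\beta,$$
with $c$ independent of $K$. Thus $e^{-2B_n}$ decreases by at least $c\kappa$ per step. Taking $K>1/c$ excludes the second alternative.

The first alternative therefore occurs w.h.p., with relative overshoot $o_P(1)$ by (A.5). If $v_1^2$ is still below $1-\delta$, the hypotheses hold again, in probability, with the new value of $u$. Since $u\ge\sqrt\beta$, a bounded number of repetitions completes the proof. ∎

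### A.3 Proof of Proposition 1

Let $L_*=(d^2/\beta)^{1/\alpha}$, so that $\varepsilon_H=\beta L_*^4/d$. A hat means that each $Y_j$ is replaced by $Y_j\mathbf 1\{|Y_j|\le L\}$.

A *standard form* is a variable
$$P_k=\sqrt d\;Y_k\,(p_1^\top Y)(p_2^\top Y)(p_3^\top Y),\qquad\|p_j\|_\infty\le d^{-1/2},$$
where the $p_j$ may depend on $k$, on the step and on the earlier samples. In this subsection and the next, $\eta>0$ is a small constant. The symbol $\varepsilon'$ stands for $\varepsilon\beta^{-C\eta}$, where $C$ depends only on $\alpha$ and may change from line to line. The following lemma is proved in Appendix C.

**Lemma 4.** Let $\varepsilon\lll1$.

(a) W.h.p., for all $k$ and $n\le m$,
$$\Big|\beta\sum_{i\le n}(P_k-\mathbb EP_k)\Big|\le\varepsilon',\qquad \beta^2\sum_{i\le m}P_k^2\le\varepsilon'^2.$$

(b) If $L=L_*\beta^{\pm\eta}$, then $\beta m|\mathbb E\hat P_k-\mathbb EP_k|\le\beta^{-C\eta}\varepsilon_H(d^{-1}+L_*^{-2})$.

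(c) If $d\ggg1$, $\varepsilon_G\lll\varepsilon_H$ and $L=L_*\beta^\eta$, then $\max_k|\beta\sum_{i\le m}(\hat P_k-\mathbb EP_k)|=o_P(\varepsilon_H)$.

*Step 1: linearizing coordinates.* Put $Q_k=S^3Y_k/v_k$, so that $v_k'=v_k(1+\sigma\beta Q_k)/D$. Define
$$z_k(0)=1,\qquad z_k'=e^{6\sigma\beta}(1+\sigma\beta Q_k)^{-2}z_k.$$
Then $z_kv_k^2$ does not depend on $k$. Let $\tau$ be the first time that $\max z/\min z\ge\beta^{-\eta}$, or $m$ if that is earlier. Before $\tau$ we have $\beta^\eta\le dv_k^2\le\beta^{-\eta}$, so $\beta^{2\eta}Q_k$ is a standard form.

The estimates below hold w.h.p. for all $k$ and $n\le\tau$. When we apply Lemma 4, we set the forms to zero from the first time that an earlier estimate fails. W.h.p. this changes nothing.

By Lemma 4(a), $|\beta Q_k|\le\varepsilon'=o(1)$. By (2.2), $\sigma\mathbb EQ_k=3\sigma+\gamma v_k^2$. Taylor expansion gives
$$\log z_k(n)=-2\gamma\beta\sum_{i<n}v_k^2(i)+O(\varepsilon').$$
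In particular $z_k\le2$. Averaging over $k$ yields
$$\frac1d\sum_k\log z_k(n)=-\lambda n+O(\varepsilon'). \tag{A.6}$$
Expanding $z_k'$ itself gives
$$z_k'-z_k=-2\gamma\beta z_kv_k^2-2\sigma\beta z_k(Q_k-\mathbb EQ_k)+O(\beta^2+\beta^2Q_k^2). \tag{A.7}$$
The first term is the same for all $k$. The second terms sum to $O(\varepsilon')$ and the third terms to $O(\varepsilon'^2)$. So all the $z_k$ lie within $O(\varepsilon')$ of one another, and (A.6) gives
$$z_k(n)=e^{-\lambda n}+O(\varepsilon'). \tag{A.8}$$

*Step 2: freezing the noise.* We have $e^{-\lambda n}\sqrt d\,\|v(n)-v^*\|_\infty\le\varepsilon'$. Indeed, this follows from (A.8) when its error is below $e^{-\lambda n}/10$, and from $dv_k^2\le2\beta^{-\eta}$ otherwise.

Replace the factors $z_k$, $1/v_k$ and the three copies of $S$ one at a time. This writes $z_kQ_k-e^{-\lambda n}Q_k^*$ as $\varepsilon'$ times a sum of five standard forms. Replacing $z_kQ_k$ by $e^{-\lambda n}Q_k^*$ in (A.7) therefore costs $O(\varepsilon'^2)$ in total. By summation by parts, the terms of $\xi_k$ with $i>n$ sum to $O(\varepsilon'e^{-\lambda n})$. Hence
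$$z_k(n)-z_j(n)=\xi_j-\xi_k+O(\varepsilon'^2+\varepsilon'e^{-\lambda n}).$$
If $\max z/\min z\ge1+c$ for a fixed $c>0$, then (A.8) forces $e^{-\lambda n}=O(\varepsilon')$. At such times, for small $\eta$,
$$z_k(n)=z_{k_*}(n)+\xi_{k_*}-\xi_k+O(\varepsilon^{3/2}). \tag{A.9}$$

Equation (A.9) would also hold at $n=m$ if $\tau=m$. The gap hypothesis would then give $\min z\ge c\beta^\eta\ell^{-3}\varepsilon\gg\beta^2$, contradicting (A.6). So $\tau<m$.

At time $\tau$, the ratio $\max z/\min z$ lies in $[\beta^{-\eta},2\beta^{-\eta}]$. By (A.9), $z_{k_*}(\tau)$ is of order $\beta^\eta(\xi_{\max}-\xi_{\min})$. Thus for $k\ne k_*$,
$$z_k(\tau)=(\xi_{k_*}-\xi_k)\big(1+O(\beta^{\eta/2})\big),\qquad v_k^2(\tau)\le\beta^{\eta/2}v_{k_*}^2(\tau). \tag{A.10}$$

*Step 3: fixed $d$.* By (A.10), $N\le\tau$. Single steps are $o(1)$, so $\|v(N)\|_\infty^2=1-\delta+o(1)$. At time $N$ we have $\max z/\min z\ge(1-\delta)/\delta>1$, so (A.9) applies.

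It shows that the largest coordinate is $k_*$. It also shows that $y=z_{k_*}(N)/\varepsilon$ solves the equation in (3.1) for $x=\xi/\varepsilon$, up to $o(1)$. The left side of that equation is continuous in $(x,y)$ and strictly increasing in $y$. So $y$ is within $o_P(1)$ of the exact root. Now (A.6) and the identity $\Theta(\varepsilon x)=\Theta(x)-\log\varepsilon$ give (i).

*Step 4: $d\ggg1$.* Equations (A.6) and (A.10) give the formula in (ii) with $\tau$ in place of $N$. The omitted term $k=k_*$ is $O(\ell/d)$.

For small $\eta$, the value $u=v_{k_*}(\tau)$ satisfies $\frac12\beta^{-\eta/2}\le du^2\le2\beta^{-\eta}$. Hence
$$\frac{u^2}{\beta d}\ge\varepsilon_G^{-2},\qquad \frac{\Gamma_u}{\beta u^2}\le d(\beta u^2)^{a-1}\le C\varepsilon_H^a\beta^{-(a-1)\eta},\qquad \sum_{k\ne k_*}\Big|\frac{v_k}u\Big|^q\le d\beta^{q\eta/4}.$$
Proposition 2 applies with $q$ large. It gives $\lambda(N-\tau)=O(\beta^{\eta/2})$ and $v_{k_*}^2(N)\to1-\delta$. ∎

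### A.4 Proof of Theorem 1

In this proof, $S$ and $S_j$ are evaluated at $v^*$.

*(i)* The summands of $\xi$ are weighted i.i.d. vectors of finite variance, and $\sum_ie^{-2\lambda(i-1)}\sim1/(2\lambda)$. The Lindeberg theorem gives $\xi/\varepsilon_G\Rightarrow Z$.

The variance of $Z_j-Z_k$ vanishes only if $S(Y_j-Y_k)=0$ a.s. But
$$\mathbb ES^2(Y_j-Y_k)^2=2(\psi+d-3)/d,$$
which is positive unless $(d,\psi)=(2,1)$. So $Z$ has no ties, and Proposition 1(i) applies.

*(ii)* Choose $p$ with $a<p<\min(2,\alpha/3)$. The variable $Q_k^*-Y_k^4/d$ has degree at most three in each source, so it has a finite $p$th moment. By the von Bahr–Esseen inequality, it contributes $O_P(\beta^{1-1/p})=o_P(\varepsilon_H)$ to $\xi_k$.

The remaining sums are independent across $k$. We have $\mathbb P(Y_k^4>y)\sim c_0y^{-a}$ and
$$c_0\sum_{i\le m}\Big(\frac{2\beta e^{-\lambda(i-1)}}{d\,\varepsilon_H}\Big)^a\sim\frac{c_1}d. \tag{A.11}$$
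The stable limit theorem gives $\xi/\varepsilon_H\Rightarrow Z$, and Proposition 1(i) applies.

*(iii)* Take $L=L_*\beta^{-\eta}$. W.h.p. truncation changes none of the first $m$ samples. Put $r=\varepsilon_H/\varepsilon_G\lll1$ and $\varsigma^2=15\varepsilon_G^2/\gamma$. By Lemma 4(b), w.h.p. $\xi/\varsigma$ is within $O(\beta^c)$ in every coordinate of
$$x=\sum_{i\le m}X_i,\qquad X_{ik}=2\sigma\beta\varsigma^{-1}e^{-\lambda(i-1)}\big(\hat Q_k^*(i)-\mathbb E\hat Q_k^*\big).$$

We use $\mathbb E|\hat Y_k|^j\le C\ell(1+L^{j-\alpha})$ together with the identities
$$d^{-2}L_*^{6-\alpha}=r^2/L_*^2,\qquad d^{-3}L_*^{8-\alpha}=r^2/d,\qquad\sqrt{\beta d}\;d^{-9/2}L_*^{12-\alpha}=r^3.$$
Expanding the sixth power gives
$$\mathbb E\hat S^6\hat Y_j\hat Y_k=15\,\mathbf 1_{j=k}+O\big(\ell(d^{-1}+L^{2-\alpha}+d^{-2}L^{6-\alpha}+d^{-3}L^{8-\alpha})\big).$$
Hence $\operatorname{Cov}(X_i)_{jk}=2\lambda e^{-2\lambda(i-1)}(\mathbf 1_{j=k}+O(\beta^c))$. Rosenthal's inequality gives
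$$\sum_{i,k}\mathbb E|X_{ik}|^3\le C\ell\sqrt{\beta d}\,\big(1+d^{-7/2}L^{9-\alpha}+d^{-9/2}L^{12-\alpha}\big)\lll1.$$
Here the middle term is at most the last if $L^3\ge d$, and at most $1$ otherwise.

Now replace the $X_i$ one at a time by isotropic Gaussian vectors, and expand to third order. We get $\mathbb E\Phi(x)-\mathbb E\Phi(\mathbf G)\to0$, with $\mathbf G$ standard normal in $\mathbb R^d$, whenever
$$\sum_{j,k}|\partial_{jk}\Phi|+\sum_{j,k,l}|\partial_{jkl}\Phi|\le\ell^C\quad\text{everywhere}.$$

Let $f_p(x)=\log\sum_ke^{px_k}$ with $p=\ell^2$. The absolute values of its $j$th partial derivatives sum to $O(p^j)$. We draw three consequences.

- We have $|f_p/p-x_{\max}|\le1/\ell$. So $x_{\max}$ obeys the Gaussian extreme value law: $x_{\max}^2/2-\log d+\frac12\log(4\pi\log d)$ converges to a standard Gumbel variable $\mathcal G$.
- We have $2f_p-f_{2p}=-\log\sum_k\pi_k^2$, where $\pi_k=e^{px_k-f_p}$. For $\mathbf G$ this tends to zero, because its top gap exceeds $\ell^{-3/4}$ w.h.p. It therefore tends to zero for $x$. This forces the top gap of $x$ to exceed $\ell^{-2}$ w.h.p.
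- Apply the comparison to empirical averages of smooth functions. Since $\mathbb E|x_k|^3\le C$, we get $d^{-1}\sum x_k^2\to1$ in probability.

The covariance estimate also gives $d^{-1}\sum x_k=O_P(\beta^c)$.

Thus Proposition 1(ii) applies. For $y\le1-\ell^{-3}$ we have $|\log(1-y)+y+y^2/2|\le C|y|^3\log\ell$. Since $\log d$ is of order $\ell$,
$$-\lambda N=\log(\varsigma x_{\max})-\frac1{2x_{\max}^2}+o_P(1/\log d).$$
Therefore $e^{-2\lambda N}=\varsigma^2(x_{\max}^2-1+o_P(1))$. This means that $e^{-2\lambda N}/(2\varsigma^2)-b_d\Rightarrow\mathcal G$. Taking logarithms gives (iii).

*(iv)* Take $L=L_*\beta^\eta$. Call $(i,j)$ *large* if $i\le m$ and $|Y_j(i)|>L$. The expected number of large pairs is $O(\ell\beta^{-\alpha\eta})$. For small $\eta$, union bounds show that w.h.p. there are at most $\beta^{-2\alpha\eta}$ of them, no two share a time or a coordinate, and each satisfies
$$|Y_j|\le L_*\beta^{-\eta},\qquad |S_j|\le\beta^{-1/16},\qquad\max_{k\ne j}|Y_k|\le\sqrt d.$$
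The inequality $\varepsilon_H\ge\varepsilon_G$ says that $L_*\ge\sqrt d\,\beta^{-1/8}$. So at a large pair, $Q_j^*=(1+o(1))Y_j^4/d$. At the same step, $\beta|Q_k^*|$ for $k\ne j$ and $\beta|\hat Q_k^*|$ for all $k$ are at most $C\varepsilon_H\beta^{1/8-3\eta}$.

Combine this with Lemma 4(c). If $(i,j)$ is large, then
$$\xi_j=(1+o(1))\,2\beta e^{-\lambda(i-1)}Y_j^4(i)/d+o_P(\varepsilon_H).$$
All other $\xi_j$ are $o_P(\varepsilon_H)$, and the errors are uniform in $j$. By independence and (A.11), the points $\xi_j/\varepsilon_H$ converge on $(0,\infty]$ to a Poisson process with mean $c_1y^{-a}$ above $y$.

Proposition 1(ii) therefore applies. For each $y>0$, only $O_P(1)$ indices have $|\xi_j|>y\varepsilon_H$, and the top gap is of order $\varepsilon_H$ in probability. Hence $\lambda N=-\log\xi_{\max}+o_P(1)$, which gives (iv). ∎

## B Detailed Proofs in Sections 4 and 5

### B.1 Proof of Theorem 2

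*(i)* The subscript $-1$ denotes deletion of the first coordinate. Put $U=v_{-1}/v_1$ and $R=\|U\|^2$. Then
$$U'=U+\frac{E}{1+g_1/v_1},\qquad E=\frac{g_{-1}-Ug_1}{v_1},\qquad \mathbb EE_k=-\gamma\beta U_k(v_1^2-v_k^2).$$
Stop when $R\ge1$, when $R\le\rho^{2\nu}$, or after $\ell^2/\beta$ steps. Put $X=\|E\|/\|U\|+|g_1/v_1|$. By (A.1), $\|g_{-1}\|\le4\|J_{-1}\|+tB$, where
$$B=|S|^3V+4\Big(d^{-1}\sum_kS_k^6Y_k^2\mathbf 1\{Y_k^2>d\}\Big)^{1/2}.$$

Let $4<\bar\alpha<\min(\alpha,6)$ and $p=\bar\alpha/4$. Then $\mathbb EB^{\bar\alpha/3}\le C$: use Hölder's inequality for the first term of $B$, and subadditivity and independence for the second. Also $\mathbb E|g_1|^p\le C\beta^p$ and $\mathbb E\|J_{-1}\|^p\le C\beta^p\|U\|^{3p}$.

Since $\omega(x)\le|x|^r$ for $1\le r\le2$, before the stop we have
$$\mathbb E\,\omega(X)\le C\beta^p+C(t/\rho^\nu)^{\bar\alpha/3}.$$
Now $t/\rho^\nu=\rho^{1-\nu}\beta^{3/\min(\alpha,6)}$. So $\mathbb E\,\omega(X)\lll\beta$ when $\bar\alpha$ is close enough to $\min(\alpha,6)$.

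When $X\le1/4$, we have $\log R'-\log R=2U^\top E/R+O(X^2)$. Lemma 3 gives, uniformly up to the stop,
$$\log R(n)=\log R(0)-2\gamma\beta\sum_{i<n}\vartheta_i+o_P(1),\qquad\frac{1-R(i)}{1+R(i)}\le\vartheta_i\le1.$$
Since $R(0)\to\delta/(1-\delta)<1$, w.h.p. $R$ stays bounded away from $1$. Then $R(n)\le Ce^{-c\beta n}$, so $\beta\sum_i(1-\vartheta_i)=O(1)$. Thus $\log R(n)=-2\gamma\beta n+O(1)$ up to the stop, which proves (i).

*(ii)* Let $n_0=\lceil1/\beta\rceil$, and work on the event that $v_1^2\ge1/2$ through time $n_0$. All sums below run over these steps.

We have $\log D\le\log|v_1/v_1'|+\sqrt2|g_1|$, so $\sum\log D\le O_P(1)$. W.h.p. $\beta S^4\le1/4$ at every step, and $\sum\beta S^4=O_P(1)$. Since
$$D^2\ge(1-2\beta S^4)(1+\|g\|^2),$$
it follows that $\sum\|g\|^2=O_P(1)$. As $d\ggg1$, w.h.p. $\|Y\|^2\ge d/2$ at every step. Hence $\beta^2d\sum S^6=O_P(1)$.

On the other hand, $\mathbb P(S^2\ge1/2)\ge c$ by the Paley–Zygmund inequality, so $\sum S^6\ge cn_0$ w.h.p. If $\alpha<6$, symmetry also gives $\mathbb P(|S|>s)\ge\frac12\mathbb P(|Y_1|>\sqrt2s)$. Then w.h.p. some step has $|S|\ge n_0^{1/\alpha}/\ell$.

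In either case $\beta^2d\sum S^6\ge c\rho^2/\ell^6\to\infty$. The event therefore has probability $o(1)$. ∎

### B.2 Proof of Theorem 3

For a function $f$ on $\mathbb R$, put $x_k=\sqrt d\,v_k$, $\bar f(v)=d^{-1}\sum_kf(x_k)$ and $\mathcal Lf=f''-xf'$.

**Lemma 5.** In the setting of Section A.1, let Assumption 2 hold. Let $v$ be admissible, with $\|v\|_\infty\le\ell u\to0$ and $F=o(u^2)$. Then, uniformly over $f$ with given bounds on the first three derivatives,
$$\mathbb E[\bar f(v')-\bar f(v)]=\mu\,\overline{\mathcal Lf}(v)+o(\kappa),\qquad \mathbb E[\bar f(v')-\bar f(v)]^2=o(\kappa).$$

*Step 1: scales.* Since $\varepsilon\le d$, we have $d\ggg1$. Use Section A.1 with
$$u=d^{-1/2}\max\big(\varepsilon_G,\ \varepsilon_H^{a/(2+a)}\big),\qquad T=d^{-1}\big(ud^{3/2}/\beta\big)^a. \tag{B.1}$$
Then $u^2\ge\beta d$, $u\sqrt d\ggg1$, $u\lll1$, and
$$\Gamma_u(v)=\frac1{Td}\sum_k|x_k|^{3a}.$$
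If the second term attains the maximum in (B.1), then $\kappa T=1$. Otherwise $\kappa T>1$ and $\mu=15\kappa/2$.

Passing to a subsequence, assume that $\mu/\kappa$ converges and that $\kappa T$ converges in $[1,\infty]$. Call the case *fast* if the last limit is finite, and *slow* otherwise.

Fix $K>0$. Constants may depend on $K$. In both cases $H(s)\ge cu$ for $s\le KT$. Fix $\theta\le1$ with $2\gamma\theta^2\le1$, and fix $\theta_0<\min(\theta,c)$. Put $q_1=\alpha-1$, and choose $q_2>\alpha$ so large that $\kappa Td^{1-q_2/2}=o(u^{q_2})$.

*Step 2: marked coordinates and moment bounds.* Initially all coordinates are *free*. A free coordinate *jumps* at a step if $J_k>\theta_0u$. It then becomes *marked*, provided that $|v_k'|>\theta_0u$. A marked coordinate is freed as soon as $|v_k|\le\theta_0u$. Put
$$\Phi_q=\sum_{k\text{ free}}\min(|v_k|,\theta u)^q,\qquad\Psi_q=\Phi_q+(\theta_0u)^q\,\#\{\text{marked coordinates}\}.$$
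Let $\tau$ be the first time $n$ at which one of the following holds:

- (a) $n\ge KT$;
- (b) $\|v\|_\infty\ge\ell u$;
- (c) $\Psi_{q_2}\ge(\theta u)^{q_2}$;
- (d) $\Psi_{q_1}\ge\frac12\ell\kappa Td^{1-q_1/2}$;
- (e) some coordinate has been marked at $\ell/\kappa$ or more of the times so far.

Before $\tau$, free coordinates are below $\theta u$. At most $(\theta/\theta_0)^{q_2}$ coordinates are marked, and each contributes at most $\ell^{3a}\kappa^a$ to $\Gamma_u$. Together with (d), this shows that $v$ is admissible. Hölder's inequality gives
$$F\le u^{2q_2/(q_2-2)}+O(\ell^4u^4)=o(u^2).$$

Freeing a coordinate does not increase $\Psi_q$. By Lemma 2, the mean increment of $\Psi_q$ before $\tau$ is at most
$$q(\kappa-\mu)\Phi_q+C\kappa d^{1-q/2}+\mathcal E_q.$$
In the slow case $q(\kappa-\mu)\le-\kappa$. In the fast case the horizon is $O(1/\kappa)$, and Gronwall's inequality applies. Both initializations satisfy $\mathbb E\Psi_q(0)\le Cd^{1-q/2}$. Taking full expectations, we obtain
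$$\mathbb E\Psi_q(\tau)+\kappa\,\mathbb E\sum_{n<\tau}\Phi_q(n)\le C\kappa Td^{1-q/2}+C\,\mathbb E\sum_{n<\tau}\mathcal E_q(n).$$

For $q=q_1$, this shows that (d) has probability $O(1/\ell)$, and that
$$\mathbb E\,\frac1{Td}\sum_{n<\tau}\ \sum_{k\text{ free}}|x_k(n)|^{q_1}\le C. \tag{B.2}$$
By (e), the marked coordinates contribute $o(1)$ to $\sum_{n<\tau}\Gamma_u$. So this sum has mean at most $C+o(1)$. Taking $q=q_2$ now shows that (c) has probability at most $C\theta_0^{q_2-a}+o(1)$, with $C$ independent of $\theta_0$.

*Step 3: the bulk of the coordinates.* Let $f$ be smooth with compact support. Put $f_s(x)=\mathbb Ef(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$. The spatial derivatives of $f_s$ are bounded uniformly in $s$. Also $\partial_sf_s=\mathcal Lf_s$ and $|\partial_s^2f_s|\le C(1+x^2)$.

Fix $n\le KT$. In the fast case put $n_0=0$. In the slow case put $n_0=\max(0,n-\lceil K'/\kappa\rceil)$. Recall that $d^{-1}\sum x_k^2=1$. By Lemma 5, the increments of $i\mapsto\overline{f_{\mu(n-i)}}(v(i))$ before $\tau$ have mean $o(\kappa)$ and second moment $o(\kappa)$. So on $\{n<\tau\}$,
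$$\bar f(v(n))=\overline{f_{\mu(n-n_0)}}(v(n_0))+o(1)\quad\text{in }L^1,\text{ uniformly in }n.$$
If $n_0=0$, the right side is $\mathbb Ef(O_{\mu n})+o(1)$. If $n_0>0$, both its main term and $\mathbb Ef(O_{\mu n})$ are within $Ce^{-K'}$ of $\mathbb Ef(G)$. Let $K'\to\infty$.

Marked coordinates eventually lie outside the support of $f$. Since $q_1>3a$, (B.2) lets us pass from compactly supported $f$ to $|x|^{3a}$:
$$\mathbb E\,\frac1T\sum_{n<\tau}\Big|\frac1d\sum_{k\text{ free}}|x_k(n)|^{3a}-M(\mu n)\Big|\to0. \tag{B.3}$$

*Step 4: the jumps.* Record a jump at step $i\le\tau$ as the point $(i/T,J_k/u)$. For $y\ge\theta_0$, Assumption 2 gives, uniformly over free $k$,
$$\mathbb P(J_k>yu)=(c_0+o(1))\,y^{-a}\,\frac{|x_k|^{3a}}{Td}.$$
The conditional probability of a jump in any one step is $O(\ell\kappa)=o(1)$. Hence w.h.p. no step contains two jumps.

We use the standard Poisson limit theorem for adapted arrays [7]. It states that if the one-step conditional probabilities are uniformly small, and their sums converge in probability to a deterministic measure without atoms, then the point process converges to the Poisson process with that mean measure.

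Continue our process after $\tau$ with independent points of the limiting intensity. By (B.3), it converges on $[0,K]\times(\theta_0,\infty)$ to a Poisson process. At time $s$, points above $y$ occur at rate $c_0y^{-a}\lim M(\mu Ts)$.

Next, every jump satisfies $|v_k'|=J_k+o_P(u)$. To see this, discard the jumps for which
$$|x_k|\notin[1/R,R],\quad\text{or}\quad J_k>Ru,\quad\text{or}\quad|S_k|>R,\quad\text{or}\quad\|Y\|^2-Y_k^2>Rd.$$
By (B.2) and independence, their expected number tends to zero as $R\to\infty$, uniformly for small $\beta$. For the other jumps,
$$(v_kY_k)^4=J_k|v_k|/\beta\ge\theta_0/(R\sqrt\beta)\to\infty.$$
Thus $S\sim v_kY_k$ and $Y_k^2/d\to\infty$. It follows that $|g_k|\sim\|g\|\sim J_k$ and $D\to1$, while $v_k=o(u)$.

*Step 5: the motion after a jump.* Consider a jump of size $J$ at step $i$. Put $A_n=\gamma\beta\sum_{j<n}v_k^2(i+j)$. By (A.5) and $F=o(u^2)$,
$$v_k^2(i+n)=(1+o_P(1))\,J^2e^{2A_n-2\mu n}.$$
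This holds uniformly for $n=O(1/\kappa)$, until the coordinate is freed or $\tau$ is reached. The increments of $A_n$ are $o(1)$. Summing the increments of $e^{-2A_n}$ therefore gives
$$e^{-2A_n}=1-(1+o_P(1))\frac{J^2}{H(n)^2},\qquad v_k^2(i+n)=\frac{(1+o_P(1))J^2e^{-2\mu n}}{1-(1+o_P(1))J^2/H(n)^2}. \tag{B.4}$$

The number of jumps is tight, and their limiting sizes have a density. So we may assume that every $J/u$ stays away from $\theta_0$ and from $H(\infty)/u$. There are two possibilities.

- If $J<H(\infty)$, the coordinate stays $O_P(u)$ and is freed within $O_P(1/\kappa)$ steps.
- If $J>H(\infty)$, call $i+H^{-1}(J)$ its *blow-up time*. The coordinate stays marked. For each fixed $c>0$, it is $O_P(u)$ until $c/\kappa$ steps before that time. Since $e^{-2A_n}>0$, the time $\tau$ occurs at most $o_P(1/\kappa)$ steps after the blow-up time.

In particular, (e) has probability $o(1)$. Let $\tau^\circ$ be the earliest blow-up time. Outside event (c),
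$$\tau=\min(\tau^\circ,KT)+o_P(1/\kappa).$$

*Step 6: conclusion.* Distinct blow-up times are separated on the scale $1/\kappa$. In the fast case this holds because the limiting points have a density. In the slow case it holds because the jumps are separated on the scale $T$.

So when $\tau$ is caused by (b) alone, one coordinate equals $(1+o_P(1))\ell u$, and the other marked coordinates are $O_P(u)$. The failure of (c) and (d) then gives the hypotheses of Proposition 2 at scale $\ell u$. Hence $N=\tau+O_P(1/(\ell^2\kappa))$ and $\|v(N)\|_\infty^2\to1-\delta$. We always have $N\ge\tau$.

Finally, $\tau^\circ>n$ means that no jump has $i\le n$ and $J\ge H(n-i)$. Take $n=sT$ with $s<K$. Since $H(n-i)>\theta_0u$, Step 4 shows that this event has probability $e^{-\Lambda(n)}+o(1)$. The limit of $\Lambda(sT)$ is continuous in $s$ and does not depend on $\theta_0$. Letting $\theta_0\to0$ removes event (c) and gives
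$$\mathbb P(N>sT)-e^{-\Lambda(sT)}\to0.$$
Here $K$ was arbitrary. Both functions are monotone in $s$. Also $\Lambda(sT)\ge c(s-1)$, because $M\ge1$ and $H(n)\le Cu$ for $n\ge1/\kappa$. The convergence is therefore uniform in $s$. We also see that $N/T$ and $T/N$ are tight. ∎

### B.3 Proof of Corollary 1

We have $\varepsilon\lll1$ for $b>b_1$ and $\varepsilon\ggg1$ for $b<b_1$. Exclude $b_1$ and the value of $b$, if any, at which $\varepsilon_G=\varepsilon_H$. For $b>b_1$, apply Theorem 1(iii) or (iv). For $b<b_1$, the time $N$ has the order of $T$ in (B.1), and $T=d^{\phi(b)}$.

Each branch of $\phi$ is increasing, so $\inf\phi=\min(\phi(b_*+),1+b_1)$. For $\alpha\ge6$ this equals $\min(5\alpha/8-1,3)$. For $4<\alpha<6$ we have $\alpha b_*<8$, so both terms in $\phi(b_*+)$ are below $3$. ∎

## C Proof of Auxiliary Results

### C.1 Proof of Lemma 1

Note that $t^2\le\kappa\le\beta$. Since $\rho\lll1$, we can fix $\bar\alpha\in(4,\min(\alpha,6))$ with $t^{\bar\alpha/3}\lll\beta$. Put $p=\bar\alpha/4$.

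*Tails.* Truncate each $v_jY_j$ at $s$ and apply Rosenthal's inequality. For every $q>\alpha$ and $s\ge1$, this gives the Fuk–Nagaev bound
$$\mathbb P(|S|>s)+\mathbb P(|S_k|>s)\le C_q\big(\|v\|_\alpha^\alpha s^{-\alpha}+s^{-q}\big). \tag{C.1}$$
We have $\|v\|_\alpha^\alpha\le\bar u^2$, and $V$ has bounded moments. So each of the variables $W=|S|$, $|S_k|$ and $W_0:=|S|V^{1/3}$ satisfies
$$\mathbb P(W>s)\le C(\bar u^2s^{-\bar\alpha}+s^{-9}).$$
Integrate this bound, using $1<\bar\alpha/3<2$. Uniformly in $K\ge1$,
$$\mathbb E[\omega(tW^3);W>K]\le Ct^2/K+C\bar u^2t^{\bar\alpha/3}=Ct^2/K+o(\kappa). \tag{C.2}$$
Taking $K=1$, $t^{-1/12}$ and $t^{-1/3}$ in turn gives
$$\mathbb E\,\omega(tW^3)\le Ct^2+o(\kappa),\qquad\mathbb E\min(1,tW^3)^4=o(\kappa),\qquad\mathbb E[tW^3;tW^3>1]=o(\kappa). \tag{C.3}$$
In the same way, $\mathbb E\,\omega(\beta S^4)\le C(\bar u^2\beta^p+\beta^2)=o(\kappa)$. The $Y_k^2$ are nonnegative with bounded second moments, so $\mathbb P(\|Y\|^2<d/2)\le e^{-cd}$. These two facts give the bounds on skipping.

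*The size of a step.* Write $\|g\|^2=t^2W_0^6+A$, where $A=\sum_kg_k^2\mathbf 1\{Y_k^2>d\}$. Put $\chi_k=\min(1,t|S_k|^3)$, so that $\mathbb E\chi_k^2\le C\kappa$. By (A.1),
$$\mathbb E\min(1,A)\le C\sum_k\mathbb E\min(1,J_k^2)+C\sum_k\mathbb E\chi_k^2\;\mathbb E[Y_k^2/d;\,Y_k^2>d].$$
The second sum is $O(\kappa/d)$. If $a\ge2$, the first sum is at most $\sum_k\mathbb EJ_k^{3/2}\le C\beta^{3/2}\bar u^2$. If $a<2$, it is at most
$$C\beta^a\|v\|_{3a}^{3a}\le C\min(u^a\ell\kappa,\beta^a).$$
This is $o(\kappa)$, as one sees by separating the cases $u\le\beta^{(a-1)/4}$ and $u>\beta^{(a-1)/4}$. Hence
$$\mathbb E\min(1,A)=o(\kappa). \tag{C.4}$$

We claim that
$$\mathbb E\min(1,\|g\|^2)=15t^2+o(\kappa). \tag{C.5}$$
If $u\ge\beta^{2\eta}$, then $t^2=o(\kappa)$, and (C.3) and (C.4) suffice. Otherwise $\|v\|_\infty\to0$, so $S\Rightarrow G$ and $V\to1$ in probability. Then (C.2), (C.4) and $\mathbb EG^6=15$ give the claim.

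Put $\zeta=\min(1,\beta S^4+\|g\|^2)$, and $\zeta=1$ on skipped steps. The bounds above give $\mathbb E\zeta^2=o(\kappa)$. On a step that is not skipped,
$$D^2=1+2\sigma\beta S^4+\|g\|^2\ge\tfrac12+\|g\|^2,\qquad|1/D-1|\le C\zeta.$$

*Proof of (A.3).* Use Taylor expansion when $\zeta\le1/4$, and the bound $|\Delta_k|\le C(|g_k|+|v_k|)$ otherwise. This gives
$$\Delta_k=g_k-v_k\big(\sigma\beta S^4+\tfrac12\min(1,\|g\|^2)\big)+O\big(|g_k|\zeta+|v_k|(\zeta^2+\omega(\beta S^4))\big).$$
By (2.2) and (C.5), only $\mathbb E|g_k|\zeta$ remains to be estimated. We use (A.1). Hölder's inequality gives
$$\mathbb EJ_k\zeta\le C\beta|v_k|^3\kappa^{1-1/p}=o(\kappa)|v_k|.$$
Independence, the Cauchy–Schwarz inequality and (C.3) give
$$\mathbb E\,t|S_k|^3|Y_k|\zeta\le(\mathbb E\chi_k^2\,\mathbb E\zeta^2)^{1/2}+\mathbb E[t|S_k|^3;\,t|S_k|^3>1]=o(\kappa).$$
Since $\beta=td^{-1/2}$, this proves (A.3).

*Proof of (A.4).* On a step that is not skipped, $|g_k|/D\le C|Y_k|\min(\beta|S|^3,d^{-1/2})$. Hence
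$$|\Delta_k|\le C\big(J_k+d^{-1/2}\chi_k|Y_k|+|v_k|\zeta\big). \tag{C.6}$$
The last two terms have second moments $O(\kappa/d)$ and $o(\kappa)v_k^2$. For the first term,
$$\mathbb E\min(J_k^2,\bar uJ_k)\le C\bar u^{2-p}(\beta|v_k|^3)^p\le C(\beta\bar u^2)^pv_k^2=o(\kappa)v_k^2. \tag{C.7}$$
This proves (A.4). ∎

### C.2 Proof of Lemma 2

For a large constant $C$, the quantity
$$\Pi_k=|v_k|^q+q|v_k|^{q-2}v_k\Delta_k+C|v_k|^{q-2}\min(\Delta_k^2,\bar u|\Delta_k|)$$
is nonnegative. We have $\min(|v_k'|,\theta u)^q\le\Pi_k+C\min(|\Delta_k|,\theta u)^q$. This follows from Taylor's formula if $|\Delta_k|\le\theta u$, and from $\Pi_k\ge0$ otherwise.

With (C.6), in both cases of the definition of $w_k$,
$$w_k^q\le\Pi_k+C\min(J_k,\theta_0u)^q+C\min(d^{-1/2}\chi_k|Y_k|,u)^q+C|v_k|^q\zeta^2. \tag{C.8}$$
Lemma 1 and Young's inequality give
$$\mathbb E\Pi_k\le\big(1+q(\tfrac32\gamma\theta^2\kappa-\mu)\big)|v_k|^q+C\kappa d^{-q/2}.$$
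The last term of (C.8) has mean $o(\kappa)|v_k|^q$. The tail bound on $Y_k$ gives
$$\mathbb E\min(J_k,\theta_0u)^q\le C(\theta_0u)^{q-a}(\beta|v_k|^3)^a. \tag{C.9}$$

Suppose first that $3a\le q\le\alpha-1$. Then $q-3a\le a-1$, so (C.9) is at most
$$C\kappa^ad^{(a-1)/2}(|v_k|^q+d^{-q/2})=o(\kappa)(|v_k|^q+d^{-q/2}).$$
The third term of (C.8) has mean at most $Cd^{-q/2}\mathbb E\chi_k^2\le C\kappa d^{-q/2}$. This proves the first case.

Now let $q>\alpha$. Summing (C.9) gives at most $C\theta_0^{q-a}u^q\Gamma_u$. By (C.1),
$$\mathbb E\chi_k^\alpha\le C\big(t^\alpha+t^{\alpha/3}\bar u^a\|v\|_{3a}^{3a}\big).$$
So the third terms of (C.8) have total mean at most
$$Cu^q\,d\,(u\sqrt d)^{-\alpha}\big(t^\alpha+t^{\alpha/3}\bar u^a\|v\|_{3a}^{3a}\big)\le Cu^q\,\Gamma_u\big(\beta^{3a/2}+\beta^{-a\eta}d^{1-a}\big).$$
For the first summand we used (A.2) and $u^2\ge\beta d$. For the second we used $u^6\ge\beta/d$, which follows from $u^2\ge\max(\beta d,1/d)$. The right side is $o(u^q\Gamma_u)$. ∎

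### C.3 Proof of Lemma 4

Let $L=L_*\beta^{\pm\eta}$. For every $q\ge2$, Rosenthal's inequality gives $\|p_j^\top\hat Y\|_{L^q}\le C_q(1+L/\sqrt d)$. Hence
$$\beta\|\hat P_k\|_{L^q}\le C_q\big(\beta\sqrt dL+\beta L^4/d\big)\le C_q\big(\beta^{1/4-\eta}\varepsilon_G+(L/L_*)^4\varepsilon_H\big).$$

Next, $\mathbb E\hat P_k^2\le d\max_j\mathbb E(p_j^\top\hat Y)^6\hat Y_k^2$. Separate the $k$th term of the linear form and apply Rosenthal's inequality to the rest. This gives
$$\mathbb E\hat P_k^2\le C\ell\big(d+L^{6-\alpha}/d+L^{8-\alpha}/d^2\big).$$
Since $m\le C\ell d/\beta$,
$$\beta^2m\,\mathbb E\hat P_k^2\le C\ell^2\big(\varepsilon_G^2+\beta^{-C\eta}\varepsilon_H^2(L_*^{-2}+d^{-1})\big).$$

Only second and fourth moments of the sources enter $\mathbb EP_k$, and the fourth moment has coefficient at most $1/d$. So $|\mathbb E\hat P_k|\le C$ and
$$|\mathbb E\hat P_k-\mathbb EP_k|\le C(L^{2-\alpha}+L^{4-\alpha}/d).$$
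This proves (b).

For a martingale $\mathcal M$ with differences $X_i$ and $q\ge2$, the Burkholder–Rosenthal inequalities [12, Theorems 2.10 and 2.11] state that
$$\mathbb E\max_n|\mathcal M_n|^q+\mathbb E\Big(\sum_iX_i^2\Big)^{q/2}\le C_q\Big(\mathbb E\langle\mathcal M\rangle^{q/2}+\sum_i\mathbb E|X_i|^q\Big).$$
Apply them with $X_i=\beta(\hat P_k-\mathbb E\hat P_k)$ and $q$ large. Since $dm\le\beta^{-3}$, Markov's inequality and a union bound show that w.h.p., for all $k$, both $\max_n|\mathcal M_n|$ and $(\sum X_i^2)^{1/2}$ are at most
$$\beta^{-\eta}(L/L_*)^4\varepsilon_H+\beta^{-C\eta}\big(\varepsilon_G+\varepsilon_H(L_*^{-1}+d^{-1/2})\big).$$

For $L=L_*\beta^\eta$, this bound and (b) prove (c). For $L=L_*\beta^{-\eta}$, truncation changes one of the first $m$ samples with probability $O(dmL^{-\alpha})=o(1)$. This proves (a). ∎

### C.4 Proof of Lemma 5

Put $y_k=\sqrt d\,\Delta_k$. By (A.3), the average of $f'(x_k)\mathbb Ey_k$ equals the average of $-\mu x_kf'(x_k)$, with error
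$$o(\kappa)+O\big(\beta F+\beta\|v\|_\infty/\sqrt d\big)=o(\kappa).$$

The remainder $f(x_k+y_k)-f(x_k)-f'(x_k)y_k$ is $O(\omega(y_k))$. By (C.6) and (C.7),
$$|y_k|\le C\chi_k|Y_k|+B_k,\qquad \mathbb E\,\omega(B_k)=o(\kappa)x_k^2.$$
If $|y_k|>Kt$, then either $|y_k|\le2B_k$, or else $|y_k|\le2C\chi_k|Y_k|$ and $|S_k|^3|Y_k|>cK$. So (C.2) and independence give
$$\mathbb E[\omega(y_k);|y_k|>Kt]\le C\kappa K^{-1/4}+o(\kappa)(1+x_k^2).$$

Since $(1/D-1)/\beta=O_P(1)$ and $\|v\|_\infty\to0$, we have $y_k/t\Rightarrow G^3Y_1$ uniformly in $k$, with independent factors. This limit has second moment $15$. Apply Taylor's formula on $\{|y_k|\le Kt\}$ and let $K\to\infty$. The mean of the remainder is then
$$\mu f''(x_k)+o(\kappa)(1+x_k^2).$$
Averaging over $k$ proves the first assertion.

For the second, put $h_k=f'(x_k)/\sqrt d$, so that $\|h\|\le C$. Since $\|\Delta\|^2\le C\zeta$,
$$|\bar f(v')-\bar f(v)|\le|h^\top\Delta|+C\|\Delta\|^2\le C\zeta+C\min(1,\|g\|)\frac{|h^\top Y|}{\|Y\|}.$$
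The left side vanishes on skipped steps. On the other steps, $(h^\top Y)^2/\|Y\|^2\le\min(C,2(h^\top Y)^2/d)$. Split according to whether $W_0\le K$, and use (C.2) and (C.4). The second moment is at most
$$CK^6t^2/d+Ct^2/K+o(\kappa).$$
Letting $\beta\to0$ and then $K\to\infty$ shows that it is $o(\kappa)$. ∎
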